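\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Iterative solution of linear equations with unbounded operators in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\footnote{Math subject classification: 47A52 \quad 65J10 \quad 46B15}
\footnote{Key words: iterative methods, unbounded operators, Banach spaces, finite-dimensional decompositions.}
We determine the Banach spaces $X$ in which every solvable equation with an injective, closed, densely defined linear operator, acting from $X$ into an arbitrary Banach space, can be solved by a convergent stationary linear iteration. They are the quasi-reflexive spaces with a finite-dimensional decomposition. In $L^p(0,1)$, $1<p<\infty$, and in $C[0,1]$, a necessary and sufficient condition is given for each closed, densely defined operator, injective or not.
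\end{abstract}

\section{Introduction}

Consider a solvable linear equation
\begin{equation}\label{e1} Au=f. \end{equation}
In a Hilbert space it can be solved by iterations even when $A$ is unbounded, as the main theorem of Ramm \cite{R} shows.

\setcounter{theorem}{-1}
\begin{theorem}\label{T0}
Let $A$ be a closed, densely defined operator in a Hilbert space, $a>0$, $T_a=A^*A+aI$, and let $S$ be the bounded extension of $T_a^{-1}A^*$. If \eqref{e1} is solvable and $u_1$ is orthogonal to the null space of $A$, then the iterates $u_{n+1}=aT_a^{-1}u_n+Sf$ converge to the solution of minimal norm.
\end{theorem}

The case $a=1$ goes back to Lardy \cite{La}, and variable parameters are treated in \cite{HG}.

Our aim is to find all Banach spaces in which a linear process of this kind exists. There the product $A^*A$ has no meaning, and the literature offers three substitutes. The first is to assume that the operator is already suited to iteration: one requires convergence of powers \cite{BP}, sectoriality \cite{P}, or a smallness condition on an approximate inverse \cite{MH}. The second is to give up linearity; strong convergence is then proved under uniform convexity of the norm or of a penalty term \cite{SLS,JZ}. The third is to give up the recursion. For a bounded injective $A$ on a separable space, Vinokurov, Petunin and Plichko showed that $A^{-1}$ can be regularized by some method exactly when the range of $A^*$ is norming (see \cite[\S3]{O}). Regularization by linear operators and by bases is studied in \cite{VP,DK}. We know of no earlier description of the spaces in which a stationary linear recursion always exists.

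Our second aim is to decide the same question for an individual operator in the classical spaces.

In what follows $X$ and $Y$ are Banach spaces, both real or both complex, $A:D(A)\subset X\to Y$ is linear, closed and densely defined, and $N$ is its null space. Ranges are denoted by $R(\cdot)$, and $\phi\otimes e$ is the operator $x\mapsto\phi(x)e$. A subspace $F\subset X^*$ is \emph{total} if it separates points, and \emph{norming} if $\sup\{|\phi(x)|:\phi\in F,\ \|\phi\|\le1\}$ is an equivalent norm. Let $F(A)$ be the norm closure of $R(A^*)$ in $X^*$. By the Hahn--Banach theorem, applied to the graph, $F(A)$ is total when $A$ is injective. The space $X$ is \emph{quasi-reflexive} if $\dim X^{**}/X<\infty$. A \emph{finite-dimensional decomposition} (FDD) is a sequence of bounded finite-rank projections $P_j$ with $P_iP_j=P_{\min(i,j)}$ and $P_jx\to x$ for all $x$. A space with an FDD is separable.

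We study the processes
\begin{equation}\label{e2}
u_{n+1}=Bu_n+Sf,\qquad\text{where}\quad Bu+SAu=u\quad\forall u\in D(A),
\end{equation}
and $B:X\to X$, $S:Y\to X$ are bounded and linear. The second condition says that solutions are fixed points. The process \emph{converges} if, for every $f\in R(A)$ and every $u_1\in X$, the sequence $u_n$ tends in norm to a solution of \eqref{e1}. If such a process exists, we call $A$ \emph{iteratively solvable}. For $f=Ay$ one has $u_{n+1}-y=B^n(u_1-y)$. So convergence means that $B^n$ tends strongly to an operator $\Pi$ with range in $N$. Since $B=I$ on $N$, this $\Pi$ is a bounded projection onto $N$.

\begin{theorem}\label{T1}
For a Banach space $X$ the following are equivalent:

(a) every injective, closed, densely defined operator from $X$ into any Banach space is iteratively solvable;

(b) $X$ is quasi-reflexive and has an FDD.

If $X$ is separable, then (b) already follows from (a) for the injective nuclear operators $X\to X$. With the word ``injective'' removed, (a) holds if and only if $X$ is isomorphic to a separable Hilbert space.
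\end{theorem}

Thus (a) holds in every reflexive space with a basis, and it fails in $\ell^1$, in $C[0,1]$, and in Enflo's reflexive space without the approximation property \cite{E}. Theorem \ref{T0} needs no separability because there the data also lie in a Hilbert space.

The process is built as follows. A family of bounded operators $R_s:Y\to X$, $s>0$, is a \emph{cutoff} for $A$ if

(i) $R_sA$ extends to a bounded operator $P_s$ on $X$, $M:=\sup_s\|P_s\|<\infty$, and $P_sP_t=P_{\max(s,t)}$;

(ii) for each $x\in X$ the limit $\Pi x=\lim_{s\to0}(x-P_sx)$ exists and lies in $N$;

(iii) $s\mapsto R_sg$ is left-continuous for each $g\in Y$, and $\|R_s\|\le r(s)$ for a finite nonincreasing function $r$.

Let $\mu$ be a probability measure on $(0,\infty)$ with $\int r\,d\mu<\infty$ and $\mu((0,s))>0$ for all $s>0$. Rapidly decreasing masses at the points $1/j$ always give such a measure. Put
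\begin{equation}\label{e3}
Sg=\int R_sg\,d\mu(s),\qquad Bx=\int(x-P_sx)\,d\mu(s).
\end{equation}

\begin{theorem}\label{T2}
If $A$ has a cutoff, then the process \eqref{e2}, \eqref{e3} converges. Moreover, $\|B^n\|\le1+M$, $B^nx\to\Pi x$, and $n\|B^n(I-B)x\|\to0$ for every $x\in X$.
\end{theorem}

Theorem \ref{T0} is a special case, with the same $B$ and $S$. Let $A=UT^{1/2}$, $T=A^*A$, be the polar decomposition. Take $R_s=h_s(T)U^*$ with $h_s(t)=t^{-1/2}1_{[s,\infty)}(t)$, and $d\mu=a(a+s)^{-2}ds$. Then $P_s=1_{[s,\infty)}(T)$, $r(s)=s^{-1/2}$, and $\Pi$ is the orthoprojector onto $N$. As $\mu((0,t])=t/(a+t)$, we get $B=aT_a^{-1}$ and $S=T^{1/2}T_a^{-1}U^*\supset T_a^{-1}A^*$. For a general cutoff the limit with $u_1=0$ is the solution annihilated by $\Pi$, and its norm need not be minimal.

The next theorem provides cutoffs. It also shows that for severely ill-posed equations any convergent process forces one to exist. Let $\alpha_n(A)=\inf\{\|A-L\|:\operatorname{rank}L\le n\}$.

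\begin{theorem}\label{T3}
Let $A$ be injective. If $X$ has an FDD $(P_j)$ with $R(P_j^*)\subset F(A)$ for all $j$, then $A$ has a cutoff consisting of finite-rank operators. Conversely, if $A$ is bounded, iteratively solvable, and
\begin{equation}\label{e4}
\liminf_{n\to\infty}\alpha_n(A)^{1/n}=0,
\end{equation}
then $X$ has such an FDD.
\end{theorem}

The converse is the main new step. Passing from a Schauder decomposition to a sectorial operator is a standard device \cite{BC,KLW}, and Theorem \ref{T2} adapts it. In the opposite direction, resolvent estimates were known to give the bounded approximation property (see \cite[Proposition A.3]{BA}). We obtain commuting projections from them. The converse needs some restriction like \eqref{e4}, since $A=I$ is iteratively solvable in every space.

Theorems \ref{T1}--\ref{T3} are proved in Section 2. Section 3 deals with noisy data. Section 4 contains the criteria for $L^p$ and for spaces of continuous functions. Section 5 treats the dynamical systems method (DSM) and multistep processes.

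\section{Proofs}

\begin{proof}[Proof of Theorem \ref{T2}]
By (i), (iii) and the density of $D(A)$, the function $s\mapsto P_sx$ is bounded and left-continuous. So \eqref{e3} are Bochner integrals, they define bounded operators, and $B+SA=I$ on $D(A)$.

Let $\sigma_1,\sigma_2,\dots$ be independent random variables with law $\mu$, and let $m_n=\min(\sigma_1,\dots,\sigma_n)$. By (i), $(I-P_s)(I-P_t)=I-P_{\min(s,t)}$. Hence
\[
B^nx=\mathbb E\,(x-P_{m_n}x),\qquad n\ge1 .
\]
This gives $\|B^n\|\le1+M$. Since $m_n\to0$ almost surely, dominated convergence gives $B^nx\to\Pi x$.

Next, $B^n(I-B)x=\mathbb E\,(P_{m_{n+1}}-P_{m_n})x$. By symmetry, the event $m_{n+1}<m_n$ has probability at most $1/(n+1)$. Put $\omega(s)=\sup_{t,t'\le s}\|P_tx-P_{t'}x\|$. Separating the cases $m_n\le s$ and $m_n>s$, we get
\[
\|B^n(I-B)x\|\le\frac{\omega(s)}{n+1}+2M\|x\|\,\mu((s,\infty))^n .
\]
Thus $\limsup_n n\|B^n(I-B)x\|\le\omega(s)$, and $\omega(s)\to0$ as $s\to0$ by (ii).
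\end{proof}

The necessary conditions will be derived from the following property of a bounded operator $K$ on $X$.

\smallskip
(R) $K$ extends $SA$ for some bounded $S:Y\to X$. The operators $V(\lambda)=\lambda(\lambda+K)^{-1}$ exist and are uniformly bounded for $\lambda>0$. As $\lambda\to0$ they tend strongly to an operator $\Pi$ with range in $N$.

\begin{lemma}\label{L1}
If \eqref{e2} converges, then $K=I-B$ has property (R), with $\Pi=\lim B^n$. If some $K$ has property (R), then there is a constant $C$ such that
\begin{equation}\label{e5}
\operatorname{dist}(x,N)\le C\sup\{|\phi(x)|:\phi\in R(A^*),\ \|\phi\|\le1\}\qquad\forall x\in X.
\end{equation}
\end{lemma}

\begin{proof}
The powers $B^n$ are uniformly bounded, and $V(\lambda)=\sum_{n\ge0}\lambda(1+\lambda)^{-n-1}B^n$ is their Abel mean. This proves the first claim. Under (R), the operator $I-V(\lambda)$ extends $(\lambda+K)^{-1}SA$. So its adjoint maps $X^*$ into $R(A^*)$, with norm bounded independently of $\lambda$. Now \eqref{e5} follows from $\operatorname{dist}(x,N)\le\|x-\Pi x\|=\lim_{\lambda\to0}\|(I-V(\lambda))x\|$.
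\end{proof}

We need a Bernstein inequality for rational functions \cite{BE}. Let $h=p/q$, where $p,q$ are complex polynomials, $\deg p\le\deg q=d$, and the zeros $\zeta_1,\dots,\zeta_d$ of $q$ are not real. Then
\begin{equation}\label{e6}
|h'(z)|\le2\sup_{\mathbb R}|h|\,\sum_{k=1}^d\frac{|\operatorname{Im}\zeta_k|}{|z-\zeta_k|^2},\qquad z\in\mathbb R .
\end{equation}
Each term of the sum has integral $\pi$ over $\mathbb R$.

\begin{lemma}\label{L2}
Let $A$ be bounded and injective, let \eqref{e4} hold, and let some $K$ have property (R). Then $X$ has an FDD $(P_j)$ with $R(P_j^*)\subset R(A^*)$.
\end{lemma}

\begin{proof}
Here $K=SA$, $\Pi=0$ and $\alpha_n(K)\le\|S\|\alpha_n(A)$. So $K$ is compact and satisfies \eqref{e4}. Let $\|V(\lambda)\|\le C$ for all $\lambda>0$. We first prove that
\begin{equation}\label{e7}
\liminf_{\lambda\to0}\|V(\lambda)-V(\lambda)^2\|=0 .
\end{equation}

Fix $\theta\in(0,1)$. For infinitely many $n$ there is an operator $L$ of rank at most $n$ with $\|K-L\|\le\rho^2$, where $\rho=\theta^n$. Take such an $n$ with $C\rho\le1/2$. For $\lambda\ge\rho$ we have $\|(L-K)(\lambda+K)^{-1}\|\le C\rho$. So $W(\lambda)=\lambda(\lambda+L)^{-1}$ exists, and
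\begin{equation}\label{e8}
\|W(\lambda)\|\le2C,\qquad\|W(\lambda)-V(\lambda)\|\le2C^2\rho,\qquad\lambda\ge\rho .
\end{equation}
Let $L_0$ be the restriction of $L$ to $R(L)$. Then $W(\lambda)=I-(\lambda+L_0)^{-1}L$. The polynomial $\det(\lambda+L_0)$ has degree at most $n$ and no zeros in $[\rho,\infty)$. Hence, for unit vectors $x\in X$ and $\phi\in X^*$, inequality \eqref{e6} applies to
\[
h(z)=\phi\big(W(\rho+z^2)x\big),\qquad q(z)=\det(\rho+z^2+L_0),
\]
with $d\le2n$ and $\sup_{\mathbb R}|h|\le2C$. The zeros of $q$ do not depend on $x$ and $\phi$. We may therefore take the supremum over $x$ and $\phi$ before integrating. Since $\lambda W'=W-W^2$, this gives
\[
\int_\rho^\infty\|W(\lambda)-W(\lambda)^2\|\,\frac{d\lambda}{\lambda}
=\int_0^\infty\Big\|\frac{d}{dz}W(\rho+z^2)\Big\|\,dz\le8\pi Cn .
\]
The interval $[\rho,\sqrt\rho\,]$ has measure $\frac n2\log\frac1\theta$ with respect to $d\lambda/\lambda$. So at one of its points $\|W-W^2\|\le16\pi C/\log\frac1\theta$. By \eqref{e8}, at the same point
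\[
\|V-V^2\|\le\frac{16\pi C}{\log(1/\theta)}+2C^2(1+3C)\rho .
\]
Letting $n\to\infty$ and then $\theta\to0$, we obtain \eqref{e7}.

Choose $\lambda_k\to0$ so that the operators $Q_k=I-V(\lambda_k)=(\lambda_k+K)^{-1}K$ and $D_k=Q_k-Q_k^2$ satisfy $\|D_k\|<1/4$ and $\|D_k\|\to0$. Using the binomial series, define
\[
P_k=\tfrac12\big[I+(2Q_k-I)(I-4D_k)^{-1/2}\big].
\]
Since $(2Q_k-I)^2=I-4D_k$, each $P_k$ is a projection. The $P_k$ commute with one another, and
\[
P_k-Q_k=\tfrac12(2Q_k-I)\big[(I-4D_k)^{-1/2}-I\big].
\]
Thus $\|P_k-Q_k\|\to0$, and $P_k\to I$ strongly. The last bracket has the factor $D_k$, so $P_k=G_kK$ with a bounded $G_k$. Therefore $P_k$ is compact, hence of finite rank, and $R(P_k^*)\subset R(K^*)\subset R(A^*)$.

For fixed $k$, the operators $(I-P_l)P_k$ are projections whose norms tend to zero as $l\to\infty$. So they vanish for large $l$, and a subsequence of $(P_k)$ is an FDD.
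\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
The converse follows from Lemmas \ref{L1} and \ref{L2}. For the direct part we use a perturbation argument of Krein--Milman--Rutman type.

Let $\chi_1,\chi_2,\dots$ be an algebraic basis of $\Phi=\bigcup_jR(P_j^*)$. Successively put $\phi_k=\chi_k-\sum_{l<k}\chi_k(x_l)\phi_l$ and choose $x_k\in X$ with $\phi_k(x_k)=1$ and $\phi_l(x_k)=0$ for $l<k$. Then the $\phi_k$ span $\Phi$, and $\phi_k(x_l)=\delta_{kl}$ for all $k,l$. Choose $\psi_k\in R(A^*)$ with $\sum\|\psi_k-\phi_k\|\|x_k\|\le1/2$. The operator
\[
U=I+\sum_k(\psi_k-\phi_k)\otimes x_k
\]
is invertible, and $U^*\phi_k=\psi_k$. So $\widetilde P_j=U^{-1}P_jU$ is an FDD with $R(\widetilde P_j^*)\subset U^*\Phi\subset R(A^*)$.

Write $\widetilde P_j$ as a finite sum $\sum_i(A^*g_i)\otimes e_i$ with $g_i\in D(A^*)$, and put $R^{(j)}=\sum_ig_i\otimes e_i$. Then $\widetilde P_j$ extends $R^{(j)}A$. Set $R_s=R^{(j)}$ for $\frac1{j+1}<s\le\frac1j$, and $R_s=0$ for $s>1$. This is a cutoff with $\Pi=0$.
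\end{proof}

To adapt an FDD to a given operator we use the technique of Johnson, Rosenthal and Zippin \cite{JRZ}. The next two lemmas are essentially theirs.

\begin{lemma}\label{L3}
Let $Q$ be a bounded projection and $L$ a bounded operator with $QL=Q$. Let $P$ be a bounded projection onto a subspace $E\supset R(Q)+R(L)$. Then $Q'=P+L(I-P)$ is a projection onto $E$, and
\[
QQ'=Q'Q=Q,\qquad R(Q'^*)\subset R(P^*)+R(L^*).
\]
\end{lemma}

\begin{proof}
The operator $Q'$ maps $X$ into $E$ and is the identity on $E$. Also $QQ'=QP+Q(I-P)=Q$ and $Q'^*=P^*+L^*-P^*L^*$.
\end{proof}

\begin{lemma}\label{L4}
If a dual space $X=Z^*$ has an FDD, then it has an FDD $(Q_k)$ with $R(Q_k^*)\subset Z$.
\end{lemma}

\begin{proof}
Let $(P_j)$ be an FDD, $E_j=R(P_j)$, and $C=2\sup\|P_j\|$. The principle of local reflexivity \cite{LR,JRZ} gives a linear map $J:R(P_j^*)\to Z$ with $\|J\|\le2$ such that $J\phi$ and $\phi$ agree on $E_j$. If $P_j=\sum\phi_i\otimes e_i$, with $(e_i)$ a basis of $E_j$, put $P_j'=\sum J\phi_i\otimes e_i$. This is a projection onto $E_j$ with adjoint $JP_j^*$. Hence $\|P_j'\|\le C$, $R(P_j'^*)\subset Z$, and $P_j'\to I$ strongly.

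Put $Q_0=0$. Suppose that $Q_k=\sum_{i=1}^mz_i\otimes v_i$ has been constructed, with $z_i\in Z$ and with range in some $E_j$. As $j\to\infty$, the $m$-tuple $(P_j'^*z_i)$ tends to $(z_i)$ weakly in $Z^m$. By Mazur's theorem, some convex combination $L_0$ of the $P_j'$ satisfies $\|Q_k-Q_kL_0\|\le1$. Put $L=L_0+Q_k-Q_kL_0$. Then $Q_kL=Q_k$, $\|L\|\le C+1$ and $R(L^*)\subset Z$. Choose $j>k$ with $E_j\supset R(Q_k)+R(L)$, and let $Q_{k+1}$ be given by Lemma \ref{L3} with $P=P_j'$. The $Q_k$ are uniformly bounded and their ranges have dense union. So they form the required FDD.
\end{proof}

Non-injective operators are handled by the following reduction. Let $\Pi$ be a bounded projection onto $N$, let $X_1$ be its null space, and let $A_1$ be the restriction of $A$ to $D(A)\cap X_1$. Then $A_1$ is injective, closed and densely defined in $X_1$, and $A=A_1(I-\Pi)$. \emph{Every cutoff for $A_1$ is a cutoff for $A$}, with the projections $P_s(I-\Pi)$.

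We also use two classical facts about a compact Hausdorff space $\Omega$ (see \cite[Chapter 5]{AK}). A bounded operator from $C(\Omega)$ into a Banach space with no subspace isomorphic to $c_0$ is weakly compact (Pe\l czy\'nski). A weakly compact operator on $C(\Omega)$ maps weakly compact sets to norm compact sets (Grothendieck).

\begin{proof}[Proof of Theorem \ref{T1}]
Assume (b), and let $A$ be injective. The annihilator $F(A)^\perp\subset X^{**}$ meets $X$ only in $0$. So it lies in a finite-dimensional complement $W$ of $X$ in $X^{**}$. Let $Z\subset X^*$ be the set of functionals annihilated by $W$. Then $Z\subset F(A)$ and $Z^*=X^{**}/W$, so the natural map $X\to Z^*$ is an isomorphism. Now Lemma \ref{L4} and Theorems \ref{T3} and \ref{T2} give (a).

Assume (a). We may suppose $\dim X=\infty$. By the theorem of Davis and Lindenstrauss \cite{DL}, the dual of a space that is not quasi-reflexive contains a closed total subspace that is not norming.

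First let $X$ be separable, and let $F\subset X^*$ be closed and total. By separability there is a sequence $\phi_k\in F$, $\|\phi_k\|\le1$, that separates points. Take a normalized basic sequence $(v_k)$ in $X$ and, as in \cite[Lemma 3.3]{O}, put
\begin{equation}\label{e9}
A=\sum_ke^{-k^2}\phi_k\otimes v_k .
\end{equation}
This is an injective nuclear operator in $X$. It satisfies \eqref{e4}, and $R(A^*)\subset F$. By Lemmas \ref{L1} and \ref{L2}, $F$ is norming and $X$ has an FDD. As $F$ was arbitrary, $X$ is quasi-reflexive. Only nuclear operators in $X$ were used here.

It remains to show that (a) forces separability. Suppose that $X$ has a subspace $X_0$ isomorphic to $c_0$. Take a closed, total, non-norming $F\subset X_0^*$ and choose $\phi_k\in F$ as above. Extend the $\phi_k$ to $X$ with the same norms, and define $A_0:X\to\ell^2$ by \eqref{e9} with an orthonormal sequence $(v_k)$. The operator
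\[
A:X\to\ell^2\oplus(X/X_0),\qquad Ax=(A_0x,\,x+X_0),
\]
is injective. The restriction to $X_0$ of each element of $R(A^*)$ belongs to $F$. This contradicts \eqref{e5}. So $X$ contains no copy of $c_0$.

Now let $\Omega$ be the unit ball of $X^*$ with the weak$^*$ topology, and let $A:X\to C(\Omega)$ be the natural isometry. By Lemma \ref{L1}, some $K=SA$ has property (R). By the two facts quoted above, $S$ is weakly compact and $K^2=S(ASA)$ is compact. Since $K(\lambda+K)^{-1}x\to x$ as $\lambda\to0$, the range of $K$ is dense, and so is that of $K^2$. Hence $X$ is separable.

Finally, suppose that all closed, densely defined operators on $X$ are iteratively solvable. Taking quotient maps for $A$, we see that every closed subspace of $X$ is complemented. By the Lindenstrauss--Tzafriri theorem \cite{LT}, $X$ is isomorphic to a Hilbert space, which is separable by the above. Conversely, in a separable Hilbert space $X_1=N^\perp$ has a basis and $F(A_1)=X_1^*$. Theorem \ref{T3} and the reduction give a cutoff for $A$.
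\end{proof}

\section{Stable solution of (1)}

Let $B$ and $S$ be given by \eqref{e3}, let $f\in R(A)$, and let $y=\lim u_n$. Suppose that only $f_\delta\in Y$ with $\|f_\delta-f\|\le\delta$ is known. Put $u_1^\delta=u_1$ and $u_{n+1}^\delta=Bu_n^\delta+Sf_\delta$. We stop by a discrepancy principle; the argument is of the kind used by Plato \cite{P}.

\begin{theorem}\label{T4}
Let $\tau>C_0:=(1+M)\|S\|$, and let $n(\delta)$ be the first $n$ with $\|u_{n+1}^\delta-u_n^\delta\|\le\tau\delta$. Then $n(\delta)$ is finite for $\delta>0$, and $u_{n(\delta)}^\delta\to y$ as $\delta\to0$.
\end{theorem}

\begin{proof}
Put $w=u_1-y$ and $d_n=\|B^n(I-B)w\|$. Then $B^nw\to0$, and $nd_n\to0$ by Theorem \ref{T2}. From $u_{n+1}^\delta-y=B^nw+\sum_{k=0}^{n-1}B^kS(f_\delta-f)$ we get
\[
\|u_{n+1}^\delta-y\|\le\|B^nw\|+C_0n\delta,\qquad
\big|\,\|u_{n+2}^\delta-u_{n+1}^\delta\|-d_n\big|\le C_0\delta .
\]
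So $m=n(\delta)-1$ is finite. It suffices to consider sequences $\delta\to0$ along which $m$ either tends to infinity or is constant. In the first case $B^mw\to0$, and $(\tau-C_0)m\delta\le md_{m-1}\to0$ by the minimality of $m$. In the second case $m\delta\to0$, and $d_m\le(\tau+C_0)\delta$ forces $d_m=0$. Then $B^mw$ is fixed by $B$, so $B^mw=\lim_nB^nw=0$.
\end{proof}

\section{Equation (1) in $L^p$ and in $C(\Omega)$}

In these spaces the necessary conditions found above are sufficient, with no assumption like \eqref{e4}.

\begin{theorem}\label{T5}
Let $A$ be a closed, densely defined operator from $X$ into any Banach space.

(a) If $X=L^p(0,1)$ or $\ell^p$, $1<p<\infty$, then $A$ is iteratively solvable if and only if $N$ is complemented.

(b) If $X=C(\Omega)$, where $\Omega$ is a compact metric space, then $A$ is iteratively solvable if and only if $N$ is complemented and \eqref{e5} holds.

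In both cases an iteratively solvable $A$ has a cutoff, so Theorem \ref{T4} applies.
\end{theorem}

For a bounded injective $A$, condition \eqref{e5} is the regularizability criterion quoted in Section 1. So if such an operator on $C[0,1]$ can be regularized by any method, linear or not, it can be regularized by a stationary linear iteration.

Recall that $X$ is an $\mathcal L_\infty$-space if, for some constant $C$, each finite-dimensional subspace lies in a subspace $E$ with a basis $e_1,\dots,e_m$ such that
\begin{equation}\label{e10}
\max|t_i|\le\Big\|\sum t_ie_i\Big\|\le C\max|t_i| .
\end{equation}
The following lemma belongs to the circle of ideas of \cite{JRZ,DK}. The use of $c_0$ to keep norms bounded is suggested by Lusky \cite{Lu}.

\begin{lemma}\label{L5}
Let $X$ be a separable $\mathcal L_\infty$-space with a subspace isomorphic to $c_0$, and let $F\subset X^*$ be norming. Then $X$ has an FDD $(Q_k)$ with $R(Q_k^*)\subset F$.
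\end{lemma}

\begin{proof}
Renorm $X$ so that it contains $c_0$ isometrically. By the bipolar theorem, the restrictions of the elements of the unit ball of $F$ to a finite-dimensional subspace $G$ fill a ball in $G^*$ whose radius does not depend on $G$. So we can fix $C\ge1$ such that \eqref{e10} holds and every $\chi\in G^*$ has an extension in $F$ of norm at most $C\|\chi\|$. Put $C_1=C(1+C^2)$ and $\Lambda=1+2C_1$. Let $(x_k)$ be dense in $X$.

Starting from $Q_0=L_0=0$, we construct finite-rank projections $Q_k$, $L_k$ such that
\[
R(Q_k^*)\subset R(L_k^*)\subset F,\qquad\|L_k\|\le\Lambda,
\]
and $R(L_k)$ consists of finitely supported elements of $c_0$. The first inclusion gives $Q_kL_k=Q_k$.

Given $Q_k$ and $L_k$, choose $E$ as in \eqref{e10} containing $R(Q_k)$, $R(L_k)$ and $x_{k+1}$. Extend the coefficient functionals of $e_1,\dots,e_m$ to $\phi_i\in F$ with $\|\phi_i\|\le C$. Choose unit vectors $z_1,\dots,z_m\in c_0$ that are annihilated by $L_k$ and by all $\phi_i$, and whose supports are finite, pairwise disjoint, and disjoint from those of the elements of $R(L_k)$. This is possible because each $z_l$ must satisfy only finitely many linear conditions.

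The operator $I-\sum\phi_i\otimes e_i$ has norm at most $1+C^2$, vanishes on $E$, and fixes each $z_l$. So the functional $e+\sum t_lz_l\mapsto t_i$, $e\in E$, is well defined and has norm at most $1+C^2$. Extend it to $w_i\in F$ with $\|w_i\|\le C_1$, and put
\[
\psi_i=\phi_i+2Cw_i,\qquad P=\sum\psi_i\otimes e_i,\qquad Q_{k+1}=P+L_k(I-P).
\]
Then $P$ is a projection onto $E$ with $\|P\|\le C^2\Lambda$, and Lemma \ref{L3} applies. Next put
\[
\eta_i=\frac{(I-L_k^*)\psi_i}{2C}=\frac{(I-L_k^*)\phi_i}{2C}+w_i,\qquad
L_{k+1}=L_k+\sum\eta_i\otimes z_i .
\]
We have $\eta_i\in F$, $\eta_iL_k=0$, $\eta_i(z_l)=\delta_{il}$ and $L_kz_l=0$. Hence $L_{k+1}$ is a projection, and
\[
R(L_{k+1}^*)=R(L_k^*)+\operatorname{span}\{\eta_i\}=R(L_k^*)+R(P^*)\supset R(Q_{k+1}^*).
\]
Also $\|\eta_i\|\le\frac12(1+\Lambda)+C_1=\Lambda$. Because the supports are disjoint,
\[
\|L_{k+1}x\|=\max\big(\|L_kx\|,\ \max_i|\eta_i(x)|\big)\le\Lambda\|x\| .
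\]
This completes the induction. The $Q_k$ are uniformly bounded and their ranges have dense union, so by Lemma \ref{L3} they form an FDD.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T5}]
Necessity follows from Lemma \ref{L1} and the fact that $\lim B^n$ projects onto $N$. For sufficiency, pass to $X_1$ and $A_1$. By Theorem \ref{T3} it is enough to find an FDD $(P_j)$ of $X_1$ with $R(P_j^*)\subset F(A_1)$. This is trivial if $\dim X_1<\infty$, so let $\dim X_1=\infty$.

(a) Every complemented subspace of $L^p(0,1)$ or $\ell^p$ has a basis \cite{LR,JRZ}. Since $X_1$ is reflexive, the closed total subspace $F(A_1)$ is all of $X_1^*$.

(b) A complemented subspace of $C(\Omega)$ is an $\mathcal L_\infty$-space \cite{LR}. Moreover, $X_1$ contains a copy of $c_0$. Otherwise the projection onto $X_1$ would be weakly compact and its square would be compact, which is impossible. For $x\in X_1$ one has $\|x\|\le\|I-\Pi\|\operatorname{dist}(x,N)$, and the restrictions to $X_1$ of the elements of $R(A^*)$ lie in $R(A_1^*)$. So $R(A_1^*)$ is norming by \eqref{e5}, and Lemma \ref{L5} applies.
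\end{proof}

\section{DSM and multistep processes}

Every convergent process yields a version of the DSM studied in \cite{R}. On the other hand, using several previous iterates does not enlarge the class of spaces in Theorem \ref{T1}.

\begin{theorem}\label{T6}
(a) Let \eqref{e2} converge, $K=I-B$, $\Pi=\lim B^n$ and $f=Ay$. Let $\varepsilon(t)>0$ be continuous on $[0,\infty)$ and tend to zero. Then, for every $u_0\in X$, the solution of
\[
\dot u=-u+(K+\varepsilon(t))^{-1}Sf,\qquad u(0)=u_0,
\]
tends to the solution $y-\Pi y$ of \eqref{e1} as $t\to\infty$.

(b) Suppose that for every bounded injective operator $A$ from $X$ into a Banach space there are $m\ge1$ and bounded linear operators $B_1,\dots,B_m,S$ such that the sequence
\[
u_{n+1}=\sum_{i=1}^mB_iu_{n+1-i}+Sf
\]
tends to the solution of \eqref{e1} for all $f\in R(A)$ and all starting vectors. Then $X$ is quasi-reflexive and has an FDD.
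\end{theorem}

\begin{proof}
(a) By Lemma \ref{L1}, the function $h(t)=(K+\varepsilon(t))^{-1}Sf=y-V(\varepsilon(t))y$ is continuous and tends to $y-\Pi y$. So $u(t)=e^{-t}u_0+\int_0^te^{s-t}h(s)\,ds$ has the same limit.

(b) The proof of (a)$\Rightarrow$(b) in Theorem \ref{T1} used only that, for each bounded injective $A$, some $K$ has property (R). We construct such a $K$.

Put $L(z)=I-\sum B_iz^i$. Passing to the limit in the recursion gives $L(1)=SA$. Let $G_0=I$, $G_n=0$ for $n<0$, and $G_n=\sum B_iG_{n-i}$ for $n\ge1$. The case $f=0$ shows that $G_n\to0$ strongly, and $L(z)^{-1}=\sum G_nz^n$ for $|z|<1$. So $\lambda L(1-\lambda)^{-1}$ is bounded for $0<\lambda<1$ and tends strongly to $0$ as $\lambda\to0$.

Now $L(1-\lambda)=SA+\lambda D+O(\lambda^2)$ in norm, where $D=\sum iB_i$. By the Neumann series, $\lambda(SA+\lambda D)^{-1}$ exists and is bounded on some interval $0<\lambda\le\lambda_0$, and it tends strongly to $0$. Put $D_0=SA+\lambda_0D$ and $K=D_0^{-1}SA$. For $\nu>0$ and $\lambda=\nu\lambda_0/(1+\nu)$,
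\[
\nu(\nu+K)^{-1}=\lambda_0^{-1}\,\lambda(SA+\lambda D)^{-1}D_0 .
\]
Hence $K$ has property (R), with $D_0^{-1}S$ in place of $S$.
\end{proof}

\end{document}
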